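# A PROXIMAL GRADIENT $\mathcal{VU}$-METHOD WITH DIMENSION-FREE SUPERLINEAR CONVERGENCE FOR ARBITRARY CONVEX REGULARIZERS IN GENERIC POSITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superlinear convergence of $\mathcal{VU}$-methods is usually derived from some structure of the nonsmooth term, and it starts in a neighborhood that depends on the instance. We show that generic position can replace structure, with constants independent of the dimension. We minimize $q+h$, where $h$ is an arbitrary closed convex function, and $q$ is a well-conditioned strongly convex function with Lipschitz Hessian, subjected to a uniformly random rotation and a Gaussian tilt. Our method combines proximal gradient $\mathcal V$-steps with $\mathcal U$-steps based on sampled proximal Jacobians. An iteration has a fixed number of sequential stages, each with polylogarithmically many parallel oracle calls. After a phase logarithmic in the initial residual, accuracy $\varepsilon$ is reached in $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ iterations in expectation. The constant depends neither on the dimension nor on $h$, and convergence is almost surely R-superlinear. A lower bound in dimension two shows that this order is optimal for methods with polylogarithmic batches. The results concern iterations, not the total number of oracle calls.

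**Key words.** $\mathcal{VU}$-decomposition, proximal gradient method, $\mathcal U$-Hessian, superlinear convergence, average-case complexity, Gaussian width

**MSC codes.** 49J52, 90C25, 90C53, 90C60, 60B20

## 1. Introduction

This work is about the problem

$$\min_{x\in\mathbb R^n} f(x):=q(x)+h(x),\quad\text{with $q$ smooth and $h$ proper, closed and convex.}\tag{1.1}$$

The $\mathcal{VU}$-approach [17, 24], like partial smoothness [18], separates the directions in which $f$ has a kink from those in which a Newton step makes sense. For (1.1), a proximal gradient step can serve as the $\mathcal V$-step [5]. Liu, Sagastizábal and Solodov [21] interpret that step as an exact proximal step with a shifted subgradient, and follow it by a $\mathcal U$-step. They obtain superlinear convergence from a positive definite partial $\mathcal U$-Hessian, the condition $0\in\operatorname{ri}\partial f(\bar x)$, and a Dennis–Moré condition. See also [20].

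Other superlinear results rely on semismoothness [29, 19, 2], twice epi-differentiability [6], or higher-order information on smooth pieces [14]. Without such properties Newton's method can fail in one variable [25, Example 4.5]. Proximal Newton methods [16] avoid them by solving a nonsmooth subproblem, which for quadratic $q$ is essentially (1.1) itself. Moreover, identification of the $\mathcal U$-space is governed by a margin [27] that may vanish as $n$ grows. Rates uniform in $n$ are known for discretized problems with a smoothing operator [15]. For random data, the classical uniform rates are linear [1, 10].

We ask whether $\mathcal U$-steps can give a superlinear rate uniformly over *all* convex $h$ and *all* $n$. The answer is positive when the two terms of (1.1) are in generic position. For some $\kappa\ge2$, we assume

$$\boxed{\begin{array}{l}
q(x)=\varphi\big(\Omega(x-x^\natural)\big)-\langle\Gamma\xi,\Omega x\rangle,\ \text{ where}\\[2pt]
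\kappa^{-1}I\preceq\nabla^2\varphi\preceq\kappa I\text{ and }\nabla^2\varphi\text{ is $\kappa$-Lipschitz},\\[2pt]
\Gamma\in\mathbb R^{n\times n}\text{ has singular values in }[\kappa^{-1},\kappa],\\[2pt]
\Omega\text{ is a Haar orthogonal matrix, and }\xi\sim N(0,I/n)\text{ is independent of }\Omega.
\end{array}}\tag{1.2}$$

The objects $\varphi,\Gamma,x^\natural$ and $h$ are deterministic and otherwise arbitrary. The algorithm knows $\kappa$. It evaluates $\nabla q$, $\nabla^2q$, proximal points of $h$, and their Jacobians at random points, where these exist almost surely. The model includes noisy least squares with a well-conditioned rotation-invariant design, an unknown signal and any convex penalty or constraint.

Under (1.2), Theorem 4.6 bounds the expected number of iterations for accuracy $\varepsilon$, after a logarithmic initial phase, by

$$C\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)},\qquad C\text{ independent of $n$ and $h$}.\tag{1.3}$$

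An iteration has seven sequential stages of proximal calls. For any fixed $a\in(0,1]$, each stage can be limited to $O(\log^a(1/\varepsilon)\log 2n)$ parallel calls. Theorem 5.1 shows that (1.3) cannot be improved with batches of polylogarithmic size. We are not aware of a published superlinear bound that is uniform in both $h$ and $n$.

The proof has three parts. First, for every convex $h$, the variations of a Gaussian average of proximal Jacobians range in a set of small Gaussian width. Second, for a suitable prox-parameter, the $\mathcal U$-step sends that set almost orthogonally to itself, up to an operator of rank four. The latter is handled by a parallel search over Anderson-type mixing coefficients [3]. Third, averaging introduces little bias at most scales.

Several ingredients are adapted from earlier work. Smoothing is used in Newton methods in [9], and Gaussian smoothing in parallel optimization in [13]. The width estimate is a PAC-Bayesian argument [8]. The choice of the prox-parameter is the trace-free condition of orthogonal and vector approximate message passing [22, 30], and we analyze it with the invariance identity of [28]. Conditioning on the minimizer is in the spirit of the Kac–Rice method [4]. The bias estimate is a Gaussian form of Dorronsoro's square function inequality [12].

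Section 2 contains the deterministic tools. Section 3 states the method and proves global convergence. Section 4 establishes (1.3), Section 5 gives the lower bound, and Section 6 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|A\|_{\rm hs}:=\|A\|_F/\sqrt n$. The set $\mathcal J$ consists of the symmetric matrices with $0\preceq J\preceq I$. The letter $\gamma$, with or without marks, denotes a $N(0,I/n)$ vector. The Gaussian width of $T\subset\mathbb R^n$ is $\operatorname{wd}(T):=\mathbb E\sup_{v\in T}\langle\gamma,v\rangle$. The minimizer is $\bar x$, and $\bar w:=-\nabla q(\bar x)\in\partial h(\bar x)$. Unless stated otherwise, $C$, $c$, $j_0$ and the constants in $O(\cdot)$ depend only on $\kappa$ and $a$.

## 2. Elements of a $\mathcal{VU}$-theory without structure

### 2.1. Proximal Jacobians and $\mathcal U$-steps

For $\tau\in[\kappa^{-1},\kappa]$, let

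$$P_\tau(z):=\operatorname*{argmin}_x\Big\{h(x)+\tfrac1{2\tau}\|x-z\|^2\Big\}.$$

Each $z$ determines a pair $x=P_\tau(z)$, $w=(z-x)/\tau$ with $w\in\partial h(x)$. Both $x$ and $\tau w$ are nonexpansive functions of $z$. Since $P_\tau$ is also the gradient of a convex function, it has almost everywhere a Jacobian $J_\tau(z)\in\mathcal J$.

The point $\bar z_\tau:=\bar x+\tau\bar w$ solves $z-P_\tau(z)+\tau\nabla q(P_\tau(z))=0$. With models $W$ of $\nabla^2q$ and $J$ of $J_\tau$, the Newton step for this equation is

$$z^+=z-(I-MJ)^{-1}\big(z-x+\tau\nabla q(x)\big),\qquad M:=I-\tau W.\tag{2.1}$$

This is a $\mathcal U$-step. Indeed, any $J\in\mathcal J$ can be written as $U(I+\tau H)^{-1}U^\top$, where $U$ has orthonormal columns and $H\succeq0$. The primal displacement predicted by (2.1) is then

$$J(z^+-z)=-U(U^\top WU+H)^{-1}U^\top\big(\nabla q(x)+w\big).$$

Thus $U$ and $H$ play the roles of the $\mathcal U$-basis and the $\mathcal U$-Hessian of $h$.

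**Lemma 2.1** (Error operator). *Let $J\in\mathcal J$, $\kappa^{-1}I\preceq W\preceq\kappa I$ and $M=I-\tau W$. The matrix $\Sigma:=I-J^{1/2}MJ^{1/2}$ has spectrum in $[\kappa^{-2},\kappa^2]$, and $\|(I-MJ)^{-1}\|\le C$. The matrix*

$$K(M,J):=(I-MJ)^{-1}M$$

*is symmetric. It is positive semidefinite if $\tau=\kappa^{-1}$ and negative semidefinite if $\tau=\kappa$. For $M',J'$ of the same kind,*

$$\begin{aligned}K(M,J)-K(M',J)&=(I-MJ)^{-1}(M-M')(I-JM')^{-1},\\ K(M,J)-K(M,J')&=K(M,J)(J-J')K(M,J').\end{aligned}\tag{2.2}$$

*Proof.* The spectral bound follows from $\Sigma=I-J+\tau J^{1/2}WJ^{1/2}$. Next, $(I-MJ)^{-1}=I+MJ^{1/2}\Sigma^{-1}J^{1/2}$, so $K=M+MJ^{1/2}\Sigma^{-1}J^{1/2}M$. If $\tau=\kappa^{-1}$, then $M\succeq0$ and $K\succeq0$. If $\tau=\kappa$, then $M=-A^2$ with $A$ symmetric, and $K=-A(I+AJA)^{-1}A$. The identities (2.2) follow by multiplying out. ∎

**Example 2.2** (Role of the prox-parameter). Let $q(x)=x^2/2$, $h(x)=|x|$ and $\tau=1/3$. From $x=1$, the proximal gradient step gives $1/3$, and the exact $\mathcal U$-step then gives $-1$. The iterates alternate between $\pm1$. Hence the global convergence statement in [21, Theorem 3.3] needs a safeguard. With $\tau=1$ we have $M=0$, and one $\mathcal V$-step solves the problem, whatever $h$ is. Section 4.1 gives a substitute for $M=0$ when $W$ is not scalar.

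### 2.2. Sampled $\mathcal U$-Hessians

For $\sigma>0$, set $P_{\tau,\sigma}(z):=\mathbb E\,P_\tau(z+\sigma\gamma)$. This map is smooth, with Jacobian

$$J_{\tau,\sigma}(z)=\mathbb E\,J_\tau(z+\sigma\gamma)=\frac n\sigma\,\mathbb E\big[P_\tau(z+\sigma\gamma)\gamma^\top\big]\in\mathcal J.$$

**Lemma 2.3** (Mean-square continuity). *For all $z,z'$ and all $\tau,\tau'\in[\kappa^{-1},\kappa]$,*

$$\|J_{\tau,\sigma}(z)-J_{\tau,\sigma}(z')\|_{\rm hs}\le\frac{\|z-z'\|}\sigma,\qquad \|J_{\tau,\sigma}(\bar z_\tau)-J_{\tau',\sigma}(\bar z_{\tau'})\|_{\rm hs}\le\kappa|\tau-\tau'|.$$

*Proof.* Bessel's inequality gives $\|n\,\mathbb E[V\gamma^\top]\|_{\rm hs}^2\le\mathbb E\|V\|^2$ for any random vector $V$. This proves the first bound. For the second, let $(x,w)$ be the pair with $x+\tau w=\bar z_\tau+d$. Then $x+\tau'w=\bar z_{\tau'}+d+(\tau'-\tau)(w-\bar w)$ and $\|w-\bar w\|\le\kappa\|d\|$. Hence $\|P_\tau(\bar z_\tau+d)-P_{\tau'}(\bar z_{\tau'}+d)\|\le\kappa|\tau-\tau'|\|d\|$, and Bessel's inequality applies again. ∎

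In the operator norm, the first bound loses a factor $\sqrt n$. The next result replaces operator-norm continuity of the $\mathcal U$-Hessian.

**Theorem 2.4** (Continuity in width). *For any $h$, any $\bar z\in\mathbb R^n$ and $0<\omega\le1/2$, the set*

$$T:=\big\{(J_{\tau,\sigma}(z)-J_{\tau,\sigma}(\bar z))v:\ \|z-\bar z\|\le\omega^2\sigma,\ \|v\|\le1\big\}\tag{2.3}$$

*is symmetric, lies in the unit ball, and satisfies $\operatorname{wd}(T)\le8\omega$.*

*Proof.* Only the width needs an argument. Put $\sigma_1:=\sigma\sqrt{1-\omega^2}\ge\sigma/2$, $\nu_z:=N(z,\omega^2\sigma^2I/n)$ and $\Delta(\zeta):=J_{\tau,\sigma_1}(\zeta)-J_{\tau,\sigma_1}(\bar z)$. Since $J_{\tau,\sigma}(z)=\int J_{\tau,\sigma_1}\,d\nu_z$,

$$\operatorname{wd}(T)\le2\,\mathbb E\sup_{\|z-\bar z\|\le\omega^2\sigma}\int\|\Delta(\zeta)\gamma\|\,d\nu_z(\zeta).$$

Write $\|\Delta(\zeta)\gamma\|=m(\zeta)+\psi(\zeta,\gamma)$, where $m(\zeta)$ is the mean over $\gamma$. By Lemma 2.3, $m(\zeta)\le\|\Delta(\zeta)\|_{\rm hs}\le2\|\zeta-\bar z\|/\sigma$. Therefore $\int m\,d\nu_z\le2(\omega^2+\omega)\le3\omega$.

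Because $\|\Delta\|\le1$, Gaussian concentration gives $\mathbb E e^{t\psi}\le e^{t^2/2n}$. The relative entropy of $\nu_z$ with respect to $\nu_{\bar z}$ is at most $n\omega^2/2$. The variational formula for entropy [7, Chapter 4] yields, for all these $z$ simultaneously,

$$t\int\psi\,d\nu_z\le\frac{n\omega^2}2+\log\int e^{t\psi}\,d\nu_{\bar z}.$$

With $t=n\omega$, Jensen's inequality gives $\mathbb E\sup_z\int\psi\,d\nu_z\le\omega$. ∎

### 2.3. Fixed points of maps that are almost of low rank

Given a map $\Phi$, a point $d_0$ and ten coefficients $t=(t_{il})_{2\le l\le i\le5}$, consider the recursion

$$d_1=\Phi(d_0),\qquad \zeta_i=d_1+\sum_{l=2}^it_{il}(d_l-d_1),\quad d_{i+1}=\Phi(\zeta_i)\quad(i=1,\dots,5).\tag{2.4}$$

Let $\mathcal G_\delta:=(\delta\mathbb Z\cap[-1/\delta,1/\delta])^{10}$.

**Lemma 2.5** (Mixing). *Let $L\ge1$, let $|\cdot|\le\|\cdot\|$ be a seminorm, and let $\mathcal S$ be a subspace of dimension at most four. Suppose that $\Phi=S+E$ on the ball $B(0,1/\delta)$, where $S$ takes values in $\mathcal S$ and $S(0)=E(0)=0$. Suppose also that, on this ball,*

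*(a) $\|S(d)-S(d')\|+\|E(d)-E(d')\|\le L|d-d'|$;*

*(b) $|E(d)|\le L\delta\|d\|$;*

*(c) $\|d-d'\|\le L\|(d-\Phi(d))-(d'-\Phi(d'))\|$.*

*Put $\eta:=\delta^{1/22}$. If $\delta$ is small enough and $\|d_0\|\le L$, there is $t\in\mathcal G_\delta$ with the following property. Whenever each evaluation of $\Phi$ in (2.4) has an error of norm at most $L\delta$, the recursion stays in the ball and $\|d_6\|=O(\eta)$. Here all constants depend only on $L$.*

*Proof.* Let $G(s):=s-S(s)$ for $s\in\mathcal S$. Fix a radius depending only on $L$, and take $s,s'\in\mathcal S$ within it. We claim that

$$\|s-s'\|\le C_1\|G(s)-G(s')\|+O(\delta),\tag{2.5}$$

where $C_1$ does not depend on the radius. For $\hat s:=s+E(s)$, (b) gives $|\hat s-s|=O(\delta)$. By (a), $\hat s-\Phi(\hat s)=G(s)+O(\delta)$. Applying (c) to $\hat s$ and $\hat s'$ gives $|s-s'|\le L\|G(s)-G(s')\|+O(\delta)$. By (a) again, $\|s-s'\|\le\|G(s)-G(s')\|+L|s-s'|$, which proves (2.5).

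We first construct real coefficients for the exact recursion. Put $\zeta_0:=d_0$ and $s_l:=S(\zeta_{l-1})$, so that $d_l=s_l+E(\zeta_{l-1})$. Choose $C_2\ge\|G(s_1)\|$ depending only on $L$, and let $R:=C_1(C_2+1)$. Let $A_i$ be the affine hull of $s_1,\dots,s_i$, and $\mathcal B_i:=A_i\cap B(s_1,R)$. Suppose that, for all $l\le i$,

$$\|d_l\|+\|s_l\|=O(1),\qquad\|\zeta_{l-1}\|=O(\eta^{-4}),\qquad\operatorname{dist}(s_l,A_{l-1})\ge\eta/2\ \text{ if }l\ge2.$$

This holds for $i=1$, and it forces $i\le5$. By Gram–Schmidt, each $s\in\mathcal B_i$ is an affine combination of $s_1,\dots,s_i$ with coefficients $O(\eta^{-4})$. Let $\zeta(s)$ be the same combination of $d_1,\dots,d_i$. By (b),

$$\|\zeta(s)\|=O(\eta^{-4}),\qquad|\zeta(s)-s|=O(\delta\eta^{-8})=O(\eta^2).\tag{2.6}$$

There are two cases.

*Case 1: some $s\in\mathcal B_i$ has $\operatorname{dist}(S(s),A_i)>\eta$.* Take $\zeta_i=\zeta(s)$. By (a) and (2.6), the induction hypothesis holds for $i+1$. This case occurs at most four times.

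*Case 2: there is no such $s$.* Let $\Pi$ project orthogonally onto the subspace $A_i-s_1$. For $u$ in that subspace with $\|u\|\le R$, put $\chi(u):=\Pi G(s_1+u)$. Then $\|G(s_1+u)-\chi(u)\|\le\eta$. For $\|u\|=R$ and $\theta\in[0,1]$, (2.5) gives

$$\|\chi(u)-\chi(-\theta u)\|\ge R/C_1-3\eta>C_2\ge\|\chi(0)\|.$$

On the sphere, $\chi$ is therefore homotopic, without zeros, to $\chi-\chi(0)$, and then to the odd map $\chi(u)-\chi(-u)$. By Borsuk's theorem [11, Theorem 4.1] its degree is odd, so $\chi$ has a zero $u$. If the subspace is trivial, take $u=0$.

For $s=s_1+u$ we have $\|G(s)\|\le\eta$, and (2.5) with $s'=0$ gives $\|s\|=O(\eta)$. Taking $\zeta_i=\zeta(s)$ yields $\|d_{i+1}\|\le L|\zeta_i|=O(\eta)$. In any remaining steps take $\zeta_l=d_l$. Then $\|d_6\|=O(\eta)$.

Finally, round the coefficients to $\mathcal G_\delta$ and allow evaluation errors. Each of the five mixing steps multiplies the accumulated error by $O(\eta^{-4})$ and adds $O(\delta)$. The final error is $O(\delta\eta^{-20})=O(\eta^2)$, and all evaluation points have norm $O(\eta^{-4})<1/\delta$. ∎

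## 3. The algorithm and its global convergence

### 3.1. $\mathcal V$-step

The iterates are pairs $(p,w)$ with $w\in\partial h(p)$. The *residual* of a pair is $\|\nabla q(p)+w\|$, the norm of a subgradient of $f$ at $p$. The $\mathcal V$-step from a point $x$ returns

$$p=P_{1/\kappa}\big(x-\kappa^{-1}\nabla q(x)\big),\qquad w=\kappa(x-p)-\nabla q(x).\tag{3.1}$$

In this case $\nabla q(p)+w$ is the shifted subgradient of [21].

### 3.2. $\mathcal U$-step and the algorithm statement

Fix $a\in(0,1]$. For an integer $j\ge1$, called a *scale*, set

$$r_j:=2^{-j},\qquad\delta_j:=j^{-a/40},\qquad\sigma_j:=r_j\delta_j^{-7},\qquad\mathcal T_j:=(\kappa^{-1}+\delta_j\mathbb Z)\cap[\kappa^{-1},\kappa].$$

All Gaussian samples below are drawn independently.

> **Procedure 1** (Sampled $\mathcal U$-steps).
>
> **Input:** a pair $(p,w)$, a scale $j$ and $\tau\in\mathcal T_j$. Write $\delta=\delta_j$ and $\sigma=\sigma_j$.
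>
> 1. Set $z_0=p+\tau w$ and $\hat M=I-\tau\nabla^2q(p)$.
> 2. Let $\hat J$ be the mean of $\lceil8\delta^{-5}\log 2n\rceil$ samples of $J_\tau(z_0+\sigma\gamma)$.
> 3. Define $\hat\Phi(z):=z-(I-\hat M\hat J)^{-1}(z-x+\tau\nabla q(x))$, where $x$ is the mean of $\lceil\delta^{-18}\rceil$ fresh samples of $P_\tau(z+\sigma\gamma)$.
> 4. For all $t\in\mathcal G_\delta$ in parallel, run (2.4) with the map $\hat\Phi$ from $z_0$, obtaining $z_6$.
>
> **Output:** for each $t$, the pair $\big(P_\tau(z_6),(z_6-P_\tau(z_6))/\tau\big)$.

> **Algorithm 3.1** (Sampled proximal gradient $\mathcal{VU}$-method).
>
> **Data:** $x^0$, $\kappa$, $a$. Obtain $(p^0,w^0)$ from (3.1) with $x=x^0$, and set $k=0$.
>
> **While** $\rho_k:=\|\nabla q(p^k)+w^k\|>0$:
>
> 1. Compute the pair (3.1) with $x=p^k$.
> 2. If $\rho_k\le1/2$, set $j=\lfloor\log_2(1/\rho_k)\rfloor$, and run Procedure 1 on $(p^k,w^k)$ for all $\tau\in\mathcal T_j$ in parallel.
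> 3. Among the pairs computed, let $(p^{k+1},w^{k+1})$ have the least residual. Increase $k$ by one.

If the algorithm terminates, we keep the last pair for all later $k$.

An iteration at scale $j$ uses one Hessian of $q$ and seven sequential stages of proximal calls, each followed by a stage of gradient calls. It makes $O(\delta_j^{-1-20-18})=O(j^a)$ proximal and gradient calls, and $O(\delta_j^{-6}\log2n)$ Jacobian calls.

### 3.3. Global convergence

**Theorem 3.1** (Global convergence). *If $\kappa^{-1}I\preceq\nabla^2q\preceq\kappa I$, then for every realization of the samples*

$$\rho_{k+1}\le(1-\kappa^{-2})\rho_k,\qquad\|p^k-\bar x\|\le\kappa\rho_k,\qquad\|w^k-\bar w\|\le C\rho_k.$$

*In particular, at most $C$ iterations are performed at each scale, and at most $C\log(2+\rho_0)$ have $\rho_k>1/2$.*

*Proof.* The map $\Psi:=(I-\kappa^{-1}\nabla q)\circ P_{1/\kappa}$ is a contraction with factor $1-\kappa^{-2}$. For $z=p^k+w^k/\kappa$ we have $\rho_k=\kappa\|z-\Psi(z)\|$. The pair from Step 1 has residual $\kappa\|\Psi(z)-\Psi(\Psi(z))\|$, which gives the first bound. The others follow from strong convexity of $f$ and Lipschitz continuity of $\nabla q$. ∎

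## 4. Generic position and superlinear convergence

Assume (1.2) throughout this section, and let $W:=\nabla^2q(\bar x)$. We use three published facts, whose constants are absolute.

**(F1)** An $L$-Lipschitz function $\psi$ on $SO(n)$, for the Frobenius distance, satisfies $\mathbb P(|\psi-\mathbb E\psi|>t)\le C\exp(-cnt^2/L^2)$ under Haar measure [23, Theorem 5.17]. For symmetric $D$, the law of $\Omega^\top D\Omega$ is the same under $O(n)$ and $SO(n)$, because some reflection commutes with $D$.

**(F2)** If a centered process $(Y_v)_{v\in T}$ has increments with sub-Gaussian norm at most $L\|v-v'\|/\sqrt n$, then $\mathbb E\sup_TY_v\le CL\operatorname{wd}(T)$ [32, Corollary 8.6.3].

**(F3)** The mean of $m$ independent copies of a random matrix in $\mathcal J$ deviates from its expectation by more than $t$, in operator norm, with probability at most $2n\exp(-mt^2/8)$ [31, Theorem 1.3].

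### 4.1. The Hessian seen from the solution

The proximal Jacobians near $\bar z_\tau$ depend on $\Omega$ through the solution. We first show that this dependence is essentially of finite rank. Let $\mathcal E:=\operatorname{span}\{\bar x-x^\natural,\bar w\}$. Let $\mathcal F$ be the $\sigma$-field generated by $\bar x$, $\bar w$ and the restriction $\Omega|_{\mathcal E}$. The matrix $D:=\nabla^2\varphi(\Omega(\bar x-x^\natural))$ is $\mathcal F$-measurable, and $W=\Omega^\top D\Omega$.

**Lemma 4.1** (Decoupling). *On an enlarged probability space there is an orthogonal matrix $\Omega'$ with $\operatorname{rank}(\Omega-\Omega')\le2$. Its conditional law given $\mathcal F$ has a density with respect to Haar measure whose $L^2$-norm is at most $C$.*

*Proof.* Parametrize the solution by $\zeta=\bar x+\bar w$, so that $\bar x=P_1(\zeta)$. Optimality reads

$$\Gamma\xi=\nabla\varphi\big(\Omega(\bar x-x^\natural)\big)+\Omega\bar w.$$

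For fixed $\Omega$, the right-hand side is a Lipschitz bijection of $\mathbb R^n$ as a function of $\zeta$. By the area formula, $(\Omega,\zeta)$ has the following density with respect to the product of Haar and Lebesgue measure:

$$\pi\big(\nabla\varphi(\Omega(\bar x-x^\natural))+\Omega\bar w\big)\,\Lambda(W),\qquad\Lambda(W):=\det\big(I-J+J^{1/2}WJ^{1/2}\big).$$

Here $\pi$ is the density of $\Gamma\xi$, and $J=J_1(\zeta)$. The first factor is $\mathcal F$-measurable. Given $\mathcal F$, the law of $\Omega$ is therefore Haar measure conditioned on $\Omega|_{\mathcal E}$ and reweighted by $\Lambda(\Omega^\top D\Omega)$.

To generate the conditioned Haar measure, draw $\Omega'$ from Haar measure and multiply it on the left by at most two reflections. Choose them as functions of $\Omega'|_{\mathcal E}$ and of the prescribed restriction, so that the product $\Omega$ has that restriction. The law of the product is invariant under right multiplication by the pointwise stabilizer of $\mathcal E$, as required. The reweighting is obtained by giving $\Omega'$ a density proportional to $\Lambda(\Omega^\top D\Omega)$.

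The matrices $W$ and $W':=\Omega'^\top D\Omega'$ differ by rank at most four. By Lemma 2.1, $\Lambda(W)/\Lambda(W')\in[C^{-1},C]$. Thus the density of $\Omega'$ is at most $C\Lambda(W')/\mathbb E_{\rm Haar}\Lambda(W')$. The function $\Omega'\mapsto\log\Lambda(W')$ is $C\sqrt n$-Lipschitz. By (F1), $\mathbb E_{\rm Haar}\Lambda(W')^2\le C(\mathbb E_{\rm Haar}\Lambda(W'))^2$. ∎

**Lemma 4.2** (Trace-free error operators). *Fix $\tau\in[\kappa^{-1},\kappa]$, $J\in\mathcal J$, and $D$ with $\kappa^{-1}I\preceq D\preceq\kappa I$. Let $T\ni0$ be a symmetric subset of the unit ball with $\operatorname{wd}(T)\le8\omega$. For a Haar matrix $\Omega'$, put $K':=K(I-\tau\Omega'^\top D\Omega',J)$. Then*

$$\sup_{v,v'\in T}|\langle v',K'v\rangle|\le C\,\frac{(|\operatorname{tr}K'|-C_0)_+}n+\Xi,\qquad\mathbb E\,\Xi^2\le C\omega^2,$$

*for any fixed $C_0=O(1)$ and a suitable $\Xi=\Xi(\Omega')\ge0$.*

*Proof.* Let $\varrho:=\sup_T\|v\|\le1$. Considering a single pair $\pm v$ shows that $\varrho\le C\sqrt n\,\omega$.

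By (2.2), $K'$ is a $C$-Lipschitz function of $\Omega'$ in the Frobenius norm. By (F1), the process $\langle v',(K'-\mathbb EK')v\rangle$ on $T\times T$ satisfies the hypothesis of (F2). Its supremum has mean $O(\omega)$. The supremum is also $C\varrho$-Lipschitz in $\Omega'$, so its $L^2$-norm is $O(\omega)$.

It remains to estimate $\mathbb EK'$. Put $M':=I-\tau\Omega'^\top D\Omega'$ and $B:=(I-JM')^{-1}$. For antisymmetric $X$, the matrix $e^{tX}M'e^{-tX}$ has the law of $M'$. Differentiating at $t=0$ and using (2.2), we obtain

$$\mathbb E\,[B^\top XK'-K'XB]=0.$$

Take $X=e_ie_l^\top-e_le_i^\top$, select row $i$, and sum over $i$. This gives row $l$ of the identity

$$\mathbb E\,[(\operatorname{tr}B)K'-(\operatorname{tr}K')B]=\mathbb E\,[BK'-K'B].$$

The right-hand side has norm $O(1)$. Both traces have variance $O(1)$ by (F1), and $\operatorname{tr}B\ge n/\kappa^2$ by Lemma 2.1. Hence $\|\mathbb EK'\|\le C(|\mathbb E\operatorname{tr}K'|+1)/n$. For $v,v'\in T$, it follows that

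$$|\langle v',\mathbb EK'v\rangle|\le\frac{C\varrho^2}n\Big((|\operatorname{tr}K'|-C_0)_++C_0+1+|\operatorname{tr}K'-\mathbb E\operatorname{tr}K'|\Big).$$

Since $\varrho^2\le1$ and $\varrho^2/n\le C\omega$, the result follows. ∎

For a scale $j\ge j_0$ and a prox-parameter $\tau$, define

$$\bar J_{\tau,j}:=J_{\tau,\sigma_j}(\bar z_\tau),\qquad K_{\tau,j}:=K(I-\tau W,\bar J_{\tau,j}).$$

Let $T_{\tau,j}$ be the set (2.3) with $\bar z=\bar z_\tau$, $\sigma=\sigma_j$ and $\omega=\delta_j^3$. The ball in its definition has radius $r_j/\delta_j$.

**Proposition 4.3** (Matched prox-parameter). *For $j\ge j_0$, with probability at least $1-C\delta_j$ there are $\tau\in\mathcal T_j$ and a matrix $K'$ such that*

$$\|K'\|\le C,\qquad\operatorname{rank}(K_{\tau,j}-K')\le4,\qquad\sup_{v,v'\in T_{\tau,j}}|\langle v',K'v\rangle|\le C\delta_j.\tag{4.1}$$

*Proof.* Let $\Omega'$ be as in Lemma 4.1, and put $K'_\tau:=K(I-\tau\Omega'^\top D\Omega',\bar J_{\tau,j})$. By (2.2), $K_{\tau,j}-K'_\tau$ has rank at most four. Its trace is therefore bounded by a constant $C_0$.

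The objects $\bar J_{\tau,j}$, $T_{\tau,j}$ and $D$ are $\mathcal F$-measurable. Theorem 2.4, Lemmas 4.1 and 4.2, and the Cauchy–Schwarz inequality give

$$\sup_{v,v'\in T_{\tau,j}}|\langle v',K'_\tau v\rangle|\le C|\operatorname{tr}K_{\tau,j}|/n+\Xi_\tau,\qquad\mathbb E\,\Xi_\tau\le C\delta_j^3.$$

There are $O(1/\delta_j)$ grid points. By Markov's inequality, all $\Xi_\tau$ are at most $\delta_j$ with probability at least $1-C\delta_j$.

By Lemma 2.3 and (2.2), the function $\tau\mapsto\operatorname{tr}K_{\tau,j}/n$ is $C$-Lipschitz. By Lemma 2.1, it is nonnegative at $\kappa^{-1}$ and nonpositive at $\kappa$. Its absolute value is therefore $O(\delta_j)$ at some grid point. ∎

### 4.2. The bias is small at most scales

The averaged proximal map does not send $\bar z_\tau$ to $\bar x$. The discrepancy can be of order $\sigma_j$, but the tilt makes this rare.

**Proposition 4.4** (Bias). *Let $\mathcal A_j$ be the event that $\|P_{\tau,\sigma_j}(\bar z_\tau)-\bar x\|>\delta_jr_j$ for some $\tau\in\mathcal T_j$. Then*

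$$\sum_{j=j_0}^N\mathbb P(\mathcal A_j)\le CN^{1-a/40}.$$

*Proof.* Fix $\Omega$, and put $q_0(x):=\varphi(\Omega(x-x^\natural))$ and $\Gamma_0:=\Omega^\top\Gamma$. The solution $\bar x(\xi)=\nabla(q_0+h)^*(\Gamma_0\xi)$ is a $C$-Lipschitz function of $\xi$. Let $\lambda_m$ be the squared $L^2$-norm of its Hermite component of degree $m$. Then

$$\sum_mm\lambda_m=\mathbb E\|\nabla\bar x(\xi)\|_{\rm hs}^2\le C.$$

For small $s>0$, write $\xi=\sqrt{1-s^2}\,\gamma_0+s\gamma$ with independent $\gamma_0,\gamma$. Given $\gamma_0$, denote the solution by $X(\gamma)$ and the point $\bar z_\tau$ by $Z(\gamma)$. Separating the Hermite components of degrees zero and one in $\gamma$ gives

$$X(\gamma)=X_0+sL\gamma+R(\gamma),\qquad X_0=\mathbb E_\gamma X,\qquad L=\mathbb E_\gamma\nabla\bar x(\xi).$$

By the addition formula for Hermite polynomials, $\mathbb E\|R\|^2=\sum_m\lambda_m\,\mathbb P(\mathrm{Bin}(m,s^2)\ge2)$. Consequently,

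$$\beta(s)^2:=\frac{\mathbb E\|R\|^2}{s^2}\le\sum_{m\ge1}m\lambda_m\min\Big\{ms^2,\frac1{ms^2}\Big\}.\tag{4.2}$$

In the rest of the proof, $O(\cdot)$ applied to a random vector refers to its $L^2$-norm.

Put $W_0:=\nabla^2q_0(X_0)$. We have $Z=X+\tau(\Gamma_0\xi-\nabla q_0(X))$ and $\|X-X_0\|\le Cs(1+\|\gamma\|)$. Taylor's formula gives

$$Z(\gamma)=Z_0+sL_z\gamma+O(\beta(s)s+s^2),\qquad L_z:=L+\tau(\Gamma_0-W_0L),$$

where $Z_0$ depends only on $\gamma_0$.

We claim that $\|L_z^{-1}\|\le C$ when $s$ is small. Let $Q$ be the Hessian of $(q_0+h)^*$ at $\Gamma_0\xi$, which exists almost surely. Monotonicity of $\partial h$ gives $\langle Qv,v-WQv\rangle\ge0$ for all $v$, and hence $Q\preceq W^{-1}$. Averaging, $\bar Q:=\mathbb E_\gamma Q\preceq(1+Cs)W_0^{-1}$. The vectors $v_1:=\bar Qv$ and $v_2:=v-W_0v_1$ thus satisfy

$$\langle v_1,v_2\rangle\ge-Cs\|v\|^2,\qquad\|v\|\le\kappa\|v_1\|+\|v_2\|.$$

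It follows that $\|v_1+\tau v_2\|\ge c\|v\|$ for small $s$. Since $L_z=(\bar Q+\tau(I-W_0\bar Q))\Gamma_0$, the claim holds.

Take $\theta\in(0,1]$ and a further independent vector $\gamma'$, and set

$$\gamma^+:=(I+\theta^2L_z^{-1}L_z^{-\top})^{-1/2}(\gamma+\theta L_z^{-1}\gamma').$$

Given $\gamma_0$, this vector has the law of $\gamma$. Moreover, $\gamma^+=\gamma+\theta L_z^{-1}\gamma'+O(\theta^2)$. With $\sigma:=\theta s$ and $\epsilon:=s(\beta(s)+s+\theta^2)$, the two expansions give

$$Z(\gamma^+)=Z(\gamma)+\sigma\gamma'+O(\epsilon),\qquad X(\gamma^+)=X(\gamma)+\sigma LL_z^{-1}\gamma'+O(\epsilon).$$

Now $P_\tau(Z(\gamma^+))=X(\gamma^+)$, and $P_\tau$ is nonexpansive. Averaging over $\gamma'$ removes the linear term, so

$$\mathbb E\|P_{\tau,\sigma}(\bar z_\tau)-\bar x\|\le C\sigma\big(\beta(s)/\theta+s/\theta+\theta\big).$$

Apply this with $\theta_j=j^{-1/4}$ and $s_j=\sigma_j/\theta_j$. For $j\ge j_0$ we have $s_j\le\theta_j^2$ and $s_{j+1}\le\frac34s_j$. By (4.2), $\sum_{j\ge j_0}\beta(s_j)^2\le C$. Since $\delta_jr_j=\delta_j^8\sigma_j$, Markov's inequality and a union bound over $\mathcal T_j$ give

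$$\mathbb P(\mathcal A_j\mid\Omega)\le C\delta_j^{-9}\big(j^{1/4}\beta(s_j)+j^{-1/4}\big).$$

By the Cauchy–Schwarz inequality, the sum up to $N$ is at most $CN^{3/4+9a/40}\le CN^{1-a/40}$. ∎

### 4.3. Superlinear convergence of the method

Call a scale $j\ge j_0$ *good* if $\mathcal A_j$ does not occur and (4.1) holds for some $\tau\in\mathcal T_j$ and some $K'$. This property depends only on $(\Omega,\xi)$.

**Lemma 4.5** (One iteration at a good scale). *Condition on $(\Omega,\xi)$ and on the past of the algorithm. If iteration $k$ is performed at a good scale $j$, then with probability at least $1-C\delta_j$,*

$$\rho_{k+1}\le C\,j^{-a/880}\rho_k.\tag{4.3}$$

*Proof.* Take $\tau$ and $K'$ from (4.1), and drop the indices $\tau$ and $j$. Put $M:=I-\tau W$ and $J:=J_{\tau,\sigma}(z_0)$. By Theorem 3.1, $\|z_0-\bar z\|\le Cr\le r/\delta$. Consider the seminorm

$$|d|:=\sup_{v\in T}\langle v,d\rangle=\sup_{\|z-\bar z\|\le r/\delta}\|(J_{\tau,\sigma}(z)-\bar J)d\|\le\|d\|.$$

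For $\|d\|\le r/\delta$, define

$$F(d):=d-M\big(P_{\tau,\sigma}(\bar z+d)-P_{\tau,\sigma}(\bar z)\big),\qquad\Phi(d):=d-(I-MJ)^{-1}F(d).$$

We verify the hypotheses of Lemma 2.5, with lengths measured in units of $r$. Let

$$R(d):=\int_0^1\big(J_{\tau,\sigma}(\bar z+\theta d)-\bar J\big)d\;d\theta,\qquad\Delta:=J-\bar J.$$

Direct substitution gives

$$\Phi(d)=K(M,J)\big(R(d)-\Delta d\big)=K\,V(d),\qquad V(d):=R(d)+\Delta(\Phi(d)-d),$$

where $K=K(M,\bar J)$. Both $\|R(d)-R(d')\|$ and $\|\Delta(d-d')\|$ are at most $|d-d'|$. Hence $\Phi$ and $V$ are $C$-Lipschitz from $|\cdot|$ to $\|\cdot\|$. Moreover, $V(d)$ lies in $C\|d\|\,\overline{\operatorname{conv}}\,T$.

Set $S:=(K-K')V$ and $E:=K'V$. Then $S$ takes values in a subspace of dimension at most four, and (a) holds. Condition (b) follows from (4.1). For (c), note that $F(d)-F(d')=(I-M\tilde J)(d-d')$ with $\tilde J\in\mathcal J$, and use Lemma 2.1.

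Lemma 2.5 provides coefficients $t\in\mathcal G_\delta$ that do not depend on the new samples. Consider the run of Procedure 1 with these $\tau$ and $t$. By (F3), $\|\hat J-J\|\le\delta^2$ except with probability $O(\delta)$. Each of the six sample means $x$ satisfies $\mathbb E\|x-P_{\tau,\sigma}(z)\|^2\le\delta^{18}\sigma^2=\delta^4r^2$. All six errors are therefore at most $\delta r$, except with probability $O(\delta^2)$.

Suppose these events hold, and let $z=\bar z+d$ be an evaluation point with $\|d\|\le r/\delta$. Since $\mathcal A_j$ does not occur,

$$x-\bar x=P_{\tau,\sigma}(\bar z+d)-P_{\tau,\sigma}(\bar z)+O(\delta r).$$

Recall that $\bar z=\bar x-\tau\nabla q(\bar x)$, and that $r\le\delta^3$ for $j\ge j_0$. Taylor's formula gives

$$z-x+\tau\nabla q(x)=F(d)+O(\delta r+r^2/\delta^2)=F(d)+O(\delta r).$$

Also $\|\hat M-M\|=O(r)$, so $(I-\hat M\hat J)^{-1}=(I-MJ)^{-1}+O(\delta^2)$. As $\|F(d)\|=O(r/\delta)$, we conclude that

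$$\hat\Phi(\bar z+d)-\bar z=\Phi(d)+O(\delta r).$$

The recursion (2.4) commutes with translations, so Lemma 2.5 yields $\|z_6-\bar z\|=O(\delta^{1/22}r)$. The residual of the corresponding pair has the same order. Since $r<2\rho_k$, (4.3) follows. ∎

**Theorem 4.6** (Dimension-free superlinear rate). *Let $h$ be any proper closed convex function, let $q$ satisfy (1.2), and run Algorithm 3.1 from any $x^0$. For $0<\varepsilon\le1/4$, put $N:=\lceil\log_2(1/\varepsilon)\rceil$ and $k(\varepsilon):=\min\{k:\rho_k\le\varepsilon\}$. Then*

$$\mathbb E\,\big[k(\varepsilon)-C\log(2+\rho_0)\big]_+\le C\,\frac N{\log N}.$$

*Moreover, almost surely,*

$$\|p^k-\bar x\|\le k^{-ck}\quad\text{for all sufficiently large }k.$$

*The constants $C,c>0$ depend only on $\kappa$ and $a$.*

*Proof.* Call an iteration at a scale $j\ge j_0$ *unsuccessful* if (4.3) fails. Let $Y_N$ count the unsuccessful iterations at scales at most $N$. Each scale is used at most $C$ times, by Theorem 3.1. Lemma 4.5 and Propositions 4.3 and 4.4 therefore give

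$$\mathbb E\,Y_N\le C\sum_{j=j_0}^N\big(\mathbb P(j\text{ is not good})+\delta_j\big)\le CN^{1-a/40}.$$

For bounded $N$, the first assertion follows from Theorem 3.1. For large $N$, at most $C\sqrt N$ iterations occur at scales below $\sqrt N$. A successful iteration at a larger scale multiplies the residual by at most $N^{-a/2000}$. At most $CN/\log N$ such iterations precede $k(\varepsilon)$. Hence

$$k(\varepsilon)\le C\log(2+\rho_0)+CN/\log N+Y_N,\tag{4.4}$$

and the first assertion follows.

Next, $\mathbb P(Y_{2^i}>2^i/i)\le Ci\,2^{-ia/40}$ is summable in $i$. By the Borel–Cantelli lemma and monotonicity of $Y_N$, almost surely $Y_N\le CN/\log N$ for all large $N$. By (4.4), $k(2^{-N})\le CN/\log N$ for all large $N$. Take $N=\lfloor ck\log k\rfloor$ with $c$ small, apply Theorem 3.1, and decrease $c$. ∎

**Corollary 4.7** (Regularized least squares). *Let $A\in\mathbb R^{m\times n}$, with $m\ge n$, have a law invariant under right multiplication by orthogonal matrices. Suppose that its singular values and a number $s$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Let $b=Ax^\natural+\nu$, where $\nu\sim N(0,s^2I_m/n)$ is independent of $A$. Then Theorem 4.6 holds for $\frac12\|Ax-b\|^2+h(x)$, for every fixed $x^\natural$ and every proper closed convex $h$.*

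*Proof.* Write $A=A_0\Omega$ in law, with $\Omega$ Haar and independent of $A_0$, and condition on $A_0$. Up to an additive constant, (1.2) holds with $\varphi(u)=\frac12\|A_0u\|^2$ and $\Gamma=s(A_0^\top A_0)^{1/2}$. ∎

For example, let $A$ have independent $N(0,1/m)$ entries with $m\ge2n$. Its singular values lie in $[0.1,2]$ with probability at least $1-2e^{-cm}$. Conditionally on that event, the corollary applies with $\kappa=100$.

## 5. Optimality of the rate

Consider a possibly randomized method that knows $q$ completely. In each round it submits a batch of pairs $(\tau,z)$, with arbitrary $\tau>0$. It receives $P_\tau(z)$ and all derivatives of $P_\tau$ at $z$. The proof below follows the pattern of parallel lower bounds [26]: each round uncovers only one level of a hidden construction.

**Theorem 5.1** (Lower bound). *In (1.2), let $n=2$, $\varphi(u)=u_1^2/2+u_2^2$, $\Gamma=I$ and $x^\natural=0$. For every $b\ge1$ there is $c_b>0$ such that the following holds for all small $\varepsilon$, with $N=\log(1/\varepsilon)$. For every method with at most $N^b$ queries per round, there is a $C^\infty$ convex function $h$ for which, with probability at least $1/2$, the output after $c_bN/\log N$ rounds is farther than $\varepsilon$ from $\bar x$.*

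*Proof.* Write $\nabla q(x)=Wx-\ell$, where $W$ has eigenvalues $1$ and $2$. Let $k=\lfloor c'N/\log N\rfloor$, $m=\lceil N^b\rceil k^8$ and $r_i=m^{-i}$. Choose $c'=c'(b)$ small enough that $r_{k+1}\ge\varepsilon$.

For $i\le k$, tile the plane by squares of side $r_i$. The tilings are nested and have a common shift, uniform in $[0,1]^2$. The *core* of a square $Q$ of level $i$ consists of its points at distance at least $r_i/k^2$ from its boundary. Let $c_Q$ be its center. Let $\chi_Q$ be a smooth cutoff, supported in the interior of $Q$ and equal to one on the core, with derivatives of order $l\le2$ bounded by $C(k^2/r_i)^l$. Draw independent vectors $v_Q$, uniform in the disc of radius $r_ik^{-6}$, and set

$$h(x):=\tfrac12\|x\|^2+\sum_{i=1}^k\ \sum_{Q\text{ of level }i}\chi_Q(x)\langle v_Q,x-c_Q\rangle.$$

Level $i$ contributes $O(r_i)$ to the gradient and $O(k^{-2})$ to the Hessian. Thus $h$ is convex for large $k$.

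Define recursively

$$x_i:=(W+I)^{-1}(\ell-v_1-\dots-v_i),\qquad0\le i\le k,$$

where $v_i:=v_{Q_i}$ and $Q_i$ is the square of level $i$ containing $x_{i-1}$. The points $x_i$ are independent of the shift. Hence, with probability $1-O(1/k)$, every $x_{i-1}$ is at distance at least $3r_i/k^2$ from the boundary of $Q_i$. On this event, $Q_{i+1}$ lies in the core of $Q_i$, and $x_k$ lies in all these cores. In particular, $\bar x=x_k$.

We show by induction on $i<k$ that, apart from events of small probability, no query in the first $i$ rounds has its proximal point in $Q_{i+1}$. This is vacuous for $i=0$. Suppose it holds for $i-1$. Deleting the term of $Q_i$ from $h$ does not change the answers in the first $i-1$ rounds. The queries of round $i$ therefore agree with those of the run on the modified function, and the latter are independent of $v_i$.

If such a query has $p=P_\tau(z)\in Q_{i+1}$, then $p=x_i+O(r_{i+1})$ and $\nabla h(p)=p+v_1+\dots+v_i+O(r_{i+1})$. Since $z=p+\tau\nabla h(p)$,

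$$\frac z{1+\tau}-x_{i-1}-\frac\tau{1+\tau}\sum_{l<i}v_l=\Big(\frac\tau{1+\tau}I-(W+I)^{-1}\Big)v_i+O(r_{i+1}).$$

The left-hand side does not involve $v_i$. The matrix on the right has norm at least $1/12$ for every $\tau$, because $(W+I)^{-1}$ has eigenvalues $1/2$ and $1/3$. Thus $v_i$ must lie in a strip of width $O(r_{i+1})$, which has probability $O(k^6/m)$. Summing over all queries and rounds gives $O(N^bk^7/m)=O(1/k)$.

Outside these events, the output after $k-1$ rounds agrees with a point that is independent of $v_k$. Such a point is within $r_{k+1}$ of $x_k=x_{k-1}-(W+I)^{-1}v_k$ with probability $O(k^6/m)$. The method therefore fails with probability $1-O(1/k)$. Averaging gives a deterministic $h$ with the same property. ∎

## 6. Concluding remarks

In the model (1.2), superlinear convergence requires no partial smoothness, strict complementarity or Dennis–Moré condition. Continuity of the $\mathcal U$-Hessian is replaced by continuity of its average in Gaussian width, which holds for every convex function. The rate (1.3) is uniform in $h$ and $n$. By Theorem 5.1, no method with polylogarithmic batches has a uniform bound of smaller order.

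The result has clear limits. It needs the random rotation, the random tilt and a well-conditioned smooth term. It counts sequential stages. Apart from the initial phase, our bound on the total number of oracle calls is $O(\log^{1+a}(1/\varepsilon)\log2n)$, which is no better than for the proximal gradient method. The constants, especially those coming from the grid $\mathcal G_\delta$, are far too large for Algorithm 3.1 to be practical as stated. We do not know whether the theorem extends to designs with independent non-Gaussian entries, or to smooth terms that are not strongly convex.
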